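\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\title{Learning under time-reversible common input:\\ a mirror law for spike-based plasticity\\ in neurons with exponential gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Normative theories derive the potentiation lobe of spike-timing dependent plasticity (STDP) from causality, but they disagree about the depression lobe. We show that hidden common input with no preferred direction of time makes the first lobe determine the second. Our model is a Poisson neuron with exponential gain and bounded synaptic traces of finite duration. We characterise all rules with a finite interaction window that leave the correct weights unchanged on average under such input, however weak. Their STDP curves obey $W(-\Delta)=-e^{\beta w\epsilon(\Delta)}W(\Delta)$, where $w\epsilon$ is the postsynaptic potential and $\beta$ the steepness of the gain. One such rule, the Mirror Rule, learns static weights in every stationary, ergodic, reversible environment with finite mean firing rate and non-degenerate inputs. We then consider slowly drifting weights, inputs with a finite dependence range, and a known bias subject to vanishingly small time-symmetric confounding. We find the exact asymptotic minimax filtering error over all learners and show that the Mirror Rule attains it with a suitable gain matrix. For $d$ independent Poisson inputs of equal rate and bounded $\beta|w|$, a single learning rate loses only a factor $1+O(1/d)$. A variant with a narrow window learns recurrent networks that have instantaneous synapses and no reciprocal connections, under bounded reversible hidden input.

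\section*{Significance statement}
A synapse that correlates presynaptic and postsynaptic spikes can mistake a shared cause for its own effect. Presynaptic spikes that arrive just after a postsynaptic spike offer a control, because they cannot have caused it. For a standard neuron model and shared causes that look the same forwards and backwards in time, we prove that every unbiased finite-window rule with a potentiation lobe must subtract this control. The subtraction is the depression lobe of STDP, and its shape is fixed by the potentiation lobe and the postsynaptic potential.

\section{Introduction}
At many synapses, a presynaptic spike shortly before a postsynaptic spike induces long-term potentiation (LTP), and the opposite order induces long-term depression (LTD) \citep{markram,bipoo}. The LTP lobe follows from maximising the likelihood of the postsynaptic spike. The LTD lobe has been obtained from additional ingredients, such as a teaching current, a constraint on the firing rate or a constraint on temporal locality, and its shape depends on the ingredient \citep{pfister06}. It has also been motivated by stability and competition \citep{song}.

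\citet{jp} treat learning as the filtering of drifting weights and derive a Gaussian approximation to the posterior, the Synaptic Filter. They observe that an LTD lobe appears when the filter also infers a fluctuating bias, and they propose that the lobe compensates for this bias. In their model the bias is independent of the inputs, and the lobe has the width of the postsynaptic potential because the time constant of the bias is set to that of the membrane. This leaves open whether the lobe is needed, and what it should look like when the statistics of the bias are unknown.

A bias stands for everything that drives the neuron and is not observed by the synapse. Some of these influences also drive the presynaptic neurons, so the bias is a confounder. Methods for inferring connectivity deal with this by modelling the hidden input \citep{kulkarni}, by assuming that it is slower than the synapse \citep{amarasingham,kobayashi,saccomano}, or by using an external instrument \citep{jiang}. Confounding has also been studied in reward-based learning \citep{lansdell}. Here we assume that the hidden input is time-reversible. It need not be slow, and its law need not be known.

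Time reversal is an established control. It is used to test the direction of interactions in brain recordings \citep{haufe}, with guarantees for linear autoregressive models \citep{winkler}. Epidemiologists compare exposures before and after an event \citep{hallas,navidi}. The logistic factor in our rule is the conditional likelihood score of their case-crossover design \citep{maclure}, which is valid when the compared exposures are exchangeable \citep{vines}. The same likelihood compares forward and reversed trajectories in statistical physics \citep{shirts}. Finally, the drift of a pair-based rule is the overlap of its window with the cross-correlogram \citep{kempter}, so it is well known that an odd window ignores an even correlogram.

These works show that time reversal can remove confounding. We show that the resulting form of plasticity is necessary and, in a precise limit, optimal. First, we classify the finite-window rules that are unbiased under reversible common input, allowing interactions between any number of spikes. This gives an exact relation between the two lobes at every synaptic strength. Secondly, we show that one of these rules converges under arbitrarily strong reversible input. Thirdly, we prove that for slow drift and vanishing confounding no learner tracks the weights better in the worst case. We end with recurrent networks without reciprocal connections, whose spike trains are themselves irreversible.

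\section{Results}
\subsection{The Mirror Rule}

\subsubsection*{A generative model with hidden common input}
A tutor neuron with weights $w\in\R^d$ receives spike trains $S=(S_1,\dots,S_d)$. The kernel $\epsilon:\R\to[0,1]$ has positive integral and vanishes outside $(0,D]$. For a saturation level $x_{\max}\ge1$, define the presynaptic trace, its mirror image and their difference:
\begin{equation}
x_{t,i}=\min\Big\{x_{\max},\sum_{s\in S_i}\epsilon(t-s)\Big\},\qquad
\tilde x_{t,i}=\min\Big\{x_{\max},\sum_{s\in S_i}\epsilon(s-t)\Big\},\qquad z_t=x_t-\tilde x_t .
\end{equation}
Given the inputs and a hidden bias $b$, the output $N$ is a Poisson process with rate
\begin{equation}\label{eq:rate}
\lambda_t=g_0\exp(b_t+\beta w^\top x_t),\qquad g_0,\beta>0 .
\end{equation}
This is the neuron of \citet{jp} with a truncated and saturating trace. A student observes $S$ and $N$ and has to learn $w$.

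An \emph{environment} is a stationary law of $(S,b)$. It is \emph{reversible} if it is invariant under $t\mapsto-t$. In a \emph{reversible common-input environment} there is a hidden stationary reversible process $(b,r_1,\dots,r_d)$, given which the $S_i$ are independent Poisson processes with rates $r_i$. For example, the bias and the rates may be arbitrary functions of the current state of a Markov process in detailed balance.

A \emph{rhythm} of amplitude at most $\delta$ is the special case
\[
b_t=f_0(t+U),\qquad r_i(t)=\nu_i e^{f_i(t+U)} .
\]
Here the base rates $\nu_i>0$ are fixed. The $f_i$ are smooth even functions with a common period $P$ and $|f_i|\le\delta$, and the hidden phase $U$ is uniform on $[0,P]$.

\subsubsection*{A rule that compares the past with the future}
Let $\sigma(u)=1/(1+e^{-u})$. For candidate weights $v$, put
\begin{equation}\label{eq:xi}
\psi_v(t)=\beta z_t\,\sigma(-\beta v^\top z_t),\qquad
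\xi_k(v)=\int_k^{k+1}\psi_v(t)\,\big(\dd N_t-\hat g\,e^{\beta v^\top x_t}\dd t\big).
\end{equation}
The unit of time is arbitrary, and $\hat g\ge0$ is an optional baseline. The \emph{Mirror Rule} updates the student's weights at time $k+1+D$ by
\begin{equation}\label{eq:rule}
\mu_{k+1}=\Pi\big(\mu_k+G_k\,\xi_k(\mu_k)\big).
\end{equation}
The gain $G_k$ is a positive number or a positive definite matrix, and $\Pi$ projects onto a compact convex set $K$ in the norm $(v^\top G_k^{-1}v)^{1/2}$. For a scalar gain and a box $K$, the projection imposes hard bounds. Each synapse then needs only its own two traces, the output spikes, and the two sums $\mu^\top x$ and $\mu^\top\tilde x$.

Write $\Delta=t_{\rm post}-t_{\rm pre}$. With scalar gain $G$, frozen weights and no active bound, one spike pair at synapse $i$ changes its weight by
\begin{equation}\label{eq:window}
W(\Delta)=G\beta\,\epsilon(\Delta)\,\sigma\big(-\beta\mu_i\epsilon(\Delta)\big),\qquad
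W(-\Delta)=-G\beta\,\epsilon(\Delta)\,\sigma\big(\beta\mu_i\epsilon(\Delta)\big)\qquad(\Delta>0).
\end{equation}
For a weak synapse and a truncated exponential kernel, this is the familiar STDP curve with two exponential lobes.

\subsection{Hidden rhythms force a mirror law}
We first ask which rules are at rest, on average, when the student's weights equal the tutor's. A \emph{finite-window rule} changes the weights at the rate $\Phi(S-t,N-t)\in\R^d$ at time $t$. The measurable function $\Phi$ depends only on the spikes in a window $[-L,0]$, and $|\Phi|\le C^{1+n}$ when that window holds $n$ spikes. The weights are frozen at $w$, on which $\Phi$ may depend in any way. Jumps are covered by spreading them over a unit of time. The \emph{drift} of the rule is $\E\Phi(S,N)$.

If $\Phi(\emptyset,\emptyset)=0$, a protocol with finitely many spikes causes the total change
\[
F(S,N)=\int_\R\Phi(S-t,N-t)\,\dd t .
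\]
The STDP curve $W(\Delta)$ of synapse $i$ is the $i$th component of $F$ for one spike pair at that synapse. Fix a constant $\Lambda\ge g_0\sup_x e^{\beta w^\top x}$. Given a finite set $M$ of candidate times, form $N$ by keeping each $t\in M$ independently with probability $g_0e^{\beta w^\top x_t}/\Lambda$. Let $A(S,M)$ be the resulting mean of $F(S,N)$.

\begin{theorem}[Mirror law]\label{thm:law}
Fix $w$ and $\delta>0$. For a finite-window rule, the following are equivalent.
\begin{enumerate}
\item[(i)] The drift vanishes in every rhythm of amplitude at most $\delta$.
\item[(ii)] The drift vanishes in every reversible common-input environment with bounded rates and bias.
\item[(iii)] $\Phi(\emptyset,\emptyset)=0$, and $A(-S,-M)=-A(S,M)$ for every finite number of spikes and almost all spike times.
\end{enumerate}
If these conditions hold, an isolated presynaptic or postsynaptic spike causes no net change, and the STDP curve of synapse $i$ satisfies
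\begin{equation}\label{eq:law}
W(-\Delta)=-e^{\beta w_i\epsilon(\Delta)}\,W(\Delta)\qquad\text{for almost every }\Delta>0 .
\end{equation}
\end{theorem}

Equation \eqref{eq:law} does not contain $\delta$. Exact protection against arbitrarily weak rhythms therefore requires an LTD lobe of full size. By (ii), the same protection then extends to common input of any bounded strength and any speed. Neither triplet terms nor a timing-independent depression can replace the lobe. The curve \eqref{eq:window} obeys the law.

\subsection{The Mirror Rule learns under arbitrarily strong reversible input}
To see how serious confounding can be, take independent Poisson inputs and any $v\in\R^d$, and set
\begin{equation}\label{eq:fool}
b_t=\beta(v-w)^\top(x_t+\tilde x_t)-\log\E\,e^{\beta(v-w)^\top\tilde x_0}.
\end{equation}
This environment is reversible. Since $\tilde x_t$ is independent of the past inputs, the mean of $\lambda_t$ given those inputs is exactly $g_0e^{\beta v^\top x_t}$. The gradient rule, with increments $\beta x_t(\dd N_t-g_0e^{\beta\mu^\top x_t}\dd t)$, therefore has the mean dynamics that it would have for an unconfounded tutor with weights $v$. Its equilibrium can be placed anywhere, and a bias of size $\delta$ can displace it by a distance of order $\delta$. The Mirror Rule has no such displacement.

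\begin{theorem}\label{thm:learn}
Let the environment be ergodic and reversible, with $\E e^{b_0}<\infty$ and $\E z_0z_0^\top$ positive definite. Let $w\in K$, $\hat g\ge 0$ and $G_k=1/k$. Then $\mu_k\to w$ almost surely, from every initial value in $K$.
\end{theorem}

The theorem needs neither weak synapses nor a separation of time scales. It covers independent Poisson inputs with an Ornstein--Uhlenbeck (OU) bias of any time constant, and also the case in which that bias modulates the inputs.

\subsection{The Mirror Rule solves the minimax filtering problem}
Theorem \ref{thm:law} relates the two lobes but leaves the LTP lobe free. We now let the weights drift and ask which learner tracks them best. Following \citet{jp}, we use an OU process,
\begin{equation}
\dd w_t=-\tau^{-1}w_t\,\dd t+\eta\,\dd B_t,\qquad \eta=\sqrt{2/\tau},\qquad w_0=\bar w ,
\end{equation}
where $B$ is a Brownian motion and $\bar w$ is any interior point of $K$. We let $\tau\to\infty$ at fixed $d$ and measure the error at time $T=\tau^{3/4}$. This is much longer than the memory $1/\eta$ of a good filter, while the weights are still close to $\bar w$.

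Fix a reversible \emph{reference environment}, independent of $B$, with bounded $b$ and positive definite $\E z_0z_0^\top$. We assume that it has a finite dependence range $\ell$: the process $(b_t,x_t,\tilde x_t)$ up to any time $s$ is independent of the same process from time $s+\ell$ on. Independent Poisson inputs with $b=0$ are an example, with $\ell=2D$. The true firing rate is
\begin{equation}
\lambda_t=g_0\exp\big(b_t+a(t,w_t,x_t,\tilde x_t)+\beta w_t^\top x_t\big).
\end{equation}
The unknown measurable perturbation $a$ is \emph{admissible} if it is symmetric in its last two arguments and $|a|\le\delta$. We take $\delta=\delta(\tau)\to0$ with $\delta\ge\tau^{-1/10}$.

A \emph{learner} is any estimate $\hat\mu$ computed from the inputs and the output spikes in $[0,T]$. It may have unlimited memory, and it may know $\bar w$, the reference environment and even the path of $b$. Its mean square error is ${\rm MSE}=d^{-1}\E|\hat\mu-w_T|^2$. Define
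\begin{equation}\label{eq:info}
I=\frac{g_0\beta^2}{2}\,\E\left[\frac{e^{b_0}\,z_0z_0^\top}{e^{-\beta\bar w^\top x_0}+e^{-\beta\bar w^\top\tilde x_0}}\right],\qquad
\mathcal V=\frac1d\tr I^{-1/2}.
\end{equation}
Let $\lambda_{\max}$ be the supremum of the reference rate $\lambda^\circ_t=g_0e^{b_t+\beta\bar w^\top x_t}$.

\begin{theorem}\label{thm:minimax}
Under these assumptions, the following hold as $\tau\to\infty$.
\begin{enumerate}
\item[(a)] There is an admissible perturbation $a^\star$ under which every learner has ${\rm MSE}\ge(\mathcal V-o(1))\eta$.
\item[(b)] If $b=0$, the Mirror Rule with $\hat g=g_0$ and $G_k=\eta I^{-1/2}$ has ${\rm MSE}=(\mathcal V+o(1))\eta$, uniformly over admissible perturbations and initial values in $K$. This is therefore the minimax error. Under $a^\star$, every learner that attains it differs from the Mirror Rule by $o(\eta)$ in mean square.
\item[(c)] For general $b$, the Mirror Rule with $\hat g=0$ and the same gain has ${\rm MSE}\le(1+\ell\lambda_{\max}+o(1))\mathcal V\eta$, with the same uniformity.
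\end{enumerate}
\end{theorem}

Part (b) holds at every firing rate and every synaptic strength. Part (c) says that the purely spike-triggered rule is nearly optimal under strong confounding too, provided that firing is sparse. The protection has a moderate cost. For Poisson inputs with $b=0$ and $\bar w=0$, we have $I=\frac12g_0\beta^2\operatorname{Cov}(x_0)$. This is half the Fisher information available when the bias is merely an unknown constant.

A matrix gain has $d^2$ entries, a difficulty that \citet{jp} raise for the Synaptic Filter. With many independent inputs, the Mirror Rule does not need it.

\begin{corollary}\label{cor:local}
Let $b=0$, let the inputs be independent Poisson processes of rate $\nu$, and let $\beta|\bar w|\le R$. For a suitable scalar gain and $\hat g=g_0$, the Mirror Rule has
\[
\lim_{\tau\to\infty}\ \sup_a\ {\rm MSE}/\eta\ \le\ (1+C/d)\,\mathcal V ,
\]
where $C$ depends only on $R$, $\nu$, $\epsilon$ and $x_{\max}$.
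\end{corollary}

For weights of order one, the bound on $\beta|\bar w|$ corresponds to their scaling $\beta\propto d^{-1/2}$.

\subsection{Antisymmetric STDP learns recurrent networks without reciprocal connections}
In a recurrent network the output of a neuron influences its later inputs, which are then no longer reversible. The principle still applies to the hidden input.

Consider $n$ neurons and a known set of synapses $j\to i$ that contains no self-connection and no reciprocal pair. Longer loops are allowed. The weights $w_{ij}$ lie in $[-R,R]$ and vanish outside this set; let $K$ be the box of all such matrices. In this section synapses act instantaneously and retain only the latest spike. That is, $x_j(t)=\epsilon(t-t_j)$, where $t_j$ is the last spike of neuron $j$ strictly before $t$, and $\epsilon$ is Lipschitz on $(0,\infty)$ with $\epsilon(0+)=1$. Neuron $i$ fires at the rate
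\[
\lambda_i(t)=h_i(t)\,e^{\beta(wx(t))_i},\qquad h_i(t)=g_0e^{b_i(t)} .
\]
The hidden input $(b_1,\dots,b_n)$ is bounded, stationary, ergodic and unaffected by the network.

Fix a window width $\omega$. We use \eqref{eq:rule} with $G_k=1/k$ and, at each synapse,
\begin{equation}\label{eq:net}
\xi_{k,ij}(v)=\frac1\omega\sum_{t\in N_i\cap[k,k+1)}\ \sum_{s\in N_j:\,|t-s|\le\omega}
\operatorname{sign}(t-s)\,e^{-\beta(vx(t))_i-\beta(vx(s))_j},
\end{equation}
where $N_i$ is the spike train of neuron $i$. This is an antisymmetric window in which each spike is divided by the gain that the student attributes to it. The irreversibility of the hidden input is measured by
\[
\alpha(\omega)=\max_{i,j}\sup_{0\le\Delta\le\omega}\big|\E h_i(\Delta)h_j(0)-\E h_i(0)h_j(\Delta)\big| .
\]

\begin{theorem}\label{thm:net}
There are $\omega_0>0$ and $C$, depending on the model and on the law of the hidden input, such that for every $0<\omega\le\omega_0$ and every initial value in $K$,
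\[
\limsup_{k\to\infty}|\mu_k-w|\le C\alpha(\omega)\qquad\text{almost surely.}
\]
If the hidden input is reversible, then $\mu_k\to w$. Without reversibility, $\alpha(\omega)\to0$ as $\omega\to0$.
\end{theorem}

\section{Discussion}
\citet{jp} proposed that the LTD lobe compensates for an unobserved bias. Our results turn this proposal into a necessity statement. Once the bias may share a reversible cause with the inputs, an unbiased finite-window rule has no freedom in its LTD lobe. In the optimal rule of Theorem \ref{thm:minimax}, both lobes inherit their time course from the postsynaptic potential, and no time constant of the bias has to be chosen.

The mirror law can be tested, because it involves only the two lobes, the postsynaptic potential and the steepness of the gain. At an excitatory synapse it requires depression to exceed potentiation at equal delays, and it requires the excess to grow with synaptic strength. With $1/\beta=3$\,mV, as in \citet{pfister06}, a potential of $0.15$\,mV gives an excess of about five per cent. We do not claim that the law fits existing data. Measured curves vary, and many have a wider LTD lobe \citep{feldman}. Within our model, a finite-window rule that violates \eqref{eq:law} is biased by some arbitrarily weak rhythm.

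Several restrictions matter. The exponential gain is used throughout, because it separates the hidden input from the synaptic drive. Common input that reaches two neurons with different delays is in general irreversible, and for such input we have only the approximate guarantee of Theorem \ref{thm:net}. Theorem \ref{thm:minimax} is asymptotic, and its optimal gain depends on $I$. When the reference bias fluctuates, it determines the minimax error only up to the factor $1+\ell\lambda_{\max}$. The network rule uses the potential of the presynaptic neuron and excludes reciprocal connections. The exact minimax error for a fluctuating reference bias, and the treatment of reciprocal connections, remain open.

\section{Materials and Methods}
All processes are jointly measurable. We generate output spikes from an independent unit Poisson measure on $\R\times\R_+$, the \emph{Poisson noise}, by keeping the points below the graph of the rate. The noise is mixing under time shifts, so it is jointly ergodic with any ergodic environment. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm.

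\subsection{Classification of unbiased rules: proof of Theorem \ref{thm:law}}
Given the environment, let $M$ be a Poisson process of rate $\Lambda e^{b_t}$. Thinning $M$ as in the definition of $A$ produces the output $N$. Regard $Z=(M,S_1,\dots,S_d)$ as one configuration with $d+1$ types of points, and put $\Psi(Z)=\E[\Phi(S,N)\mid Z]$. This function does not depend on the environment. It depends only on the points in $[-L',0]$, where $L'=L+D$, and it obeys a growth bound of the same form as $\Phi$. The drift is $\E\Psi(Z)$. If $\Psi(\emptyset)=0$, then $A(Z)=\int\Psi(Z-t)\,\dd t$ for finite $Z$.

\paragraph{(i) implies (iii).}
Set $\nu_0=\Lambda$. Let $\varphi_0,\dots,\varphi_d\ge-1$ be smooth, even and $P$-periodic. For $\theta\in[0,1]$, let $\E_\theta$ refer to independent Poisson processes with rates $\nu_i(1+\theta\varphi_i)$, and define
\[
J(\theta)=\int_{-P/2}^{P/2}\E_\theta\Psi(Z-t)\,\dd t .
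\]
On a bounded interval, the density of this law with respect to the law at $\theta=0$ is
\[
\prod_i\Big(e^{-\theta\nu_i\int\varphi_i}\prod_{s\in Z_i}\big(1+\theta\varphi_i(s)\big)\Big).
\]
Poisson counts have all exponential moments, so $J$ extends to an entire function of $\theta$. For small $\theta>0$, $J(\theta)/P$ is the drift in a rhythm of amplitude at most $\delta$, and so it vanishes. Hence $J(1)=0$.

Taking all $\varphi_i=-1$ gives $\Phi(\emptyset,\emptyset)=\Psi(\emptyset)=0$. Next, let $\rho=(\rho_0,\dots,\rho_d)$ be smooth, non-negative and compactly supported. Since $A$ is translation invariant, we may assume that the support lies in $(L',P/2-L')$ for some large $P$. Choose $\varphi$ such that $\nu_i(1+\varphi_i(t))=\rho_i(t)+\rho_i(-t)$ on $[-P/2,P/2]$. No window of length $L'$ meets two of the resulting bumps. Therefore $J(1)=0$ states that
\[
\E_\rho\big[A(Z)+A(-Z)\big]=0 ,
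\]
where $Z$ is now the finite Poisson process with intensity $\rho$.

Let $A_n^+$ be the restriction of $A(Z)+A(-Z)$ to configurations of $n$ points. It is a bounded symmetric function on $(\R\times\{0,\dots,d\})^n$, and we have shown that $\sum_n\frac1{n!}\int A_n^+\rho^{\otimes n}=0$. Replacing $\rho$ by its positive multiples shows that each term vanishes. Now substitute $\rho=\sum_{j=1}^ns_j\rho^{(j)}$ with $s_j\ge0$ and take the coefficient of $s_1\cdots s_n$. This gives $\int A_n^+\,\rho^{(1)}\otimes\dots\otimes\rho^{(n)}=0$ for all such test functions. Thus $A_n^+=0$ almost everywhere.

\paragraph{(iii) implies (ii).}
The restriction $Z^u$ of $Z$ to $[-u,u]$ has a reflection invariant law, and its spike times have densities. Hence $\E A(Z^u)=0$. Moreover, $A(Z^u)$ equals $\int_{-u+L'}^u\Psi(Z-t)\,\dd t$ plus two boundary integrals over intervals of length $L'$. These have bounded expectations because the rates are bounded. By stationarity, $0=(2u-L')\E\Psi(Z)+O(1)$, and we let $u\to\infty$. Finally, (ii) implies (i) because rhythms are a special case.

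\paragraph{Consequences.}
Reflecting a single point is the same as translating it. So (iii) gives $A=0$ for one presynaptic spike and for one candidate time, and $F$ vanishes on isolated spikes of either kind. For one spike at synapse $i$ and one candidate time at lag $\Delta\in\R$, the $i$th component of $A$ is then $g_0\Lambda^{-1}e^{\beta w_i\epsilon(\Delta)}W(\Delta)$. By (iii) this is odd in $\Delta$ almost everywhere. Since $\epsilon(-\Delta)=0$ for $\Delta>0$, we obtain \eqref{eq:law}. \qed

\subsection{The drift of the Mirror Rule: proof of Theorem \ref{thm:learn}}
We omit the time index and write $\chi_v=(e^{-\beta v^\top x}+e^{-\beta v^\top\tilde x})^{-1}$. Direct calculation gives
\begin{equation}\label{eq:key}
e^{\beta v^\top x}\psi_v=\beta\chi_v z,\qquad \nabla_v\psi_v=-\beta^2\sigma'(\beta v^\top z)\,zz^\top .
\end{equation}
In a reversible environment, $(b,x,\tilde x)$ and $(b,\tilde x,x)$ have the same law. This exchange preserves $\chi_v$ and every admissible perturbation, and it changes the sign of $z$. Hence the baseline term in \eqref{eq:xi} has mean zero for every $v$, and $\E[\lambda\psi_w]=0$. Integrating the second identity in \eqref{eq:key} from $w$ to $v$ yields
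\begin{equation}\label{eq:drift}
\E\big[\psi_v(\lambda-\hat ge^{\beta v^\top x})\big]=-H(v)\,(v-w),\qquad
H(v)=\beta^2\,\E\Big[\lambda zz^\top\!\int_0^1\sigma'\big(\beta(w+s(v-w))^\top z\big)\dd s\Big].
\end{equation}
The traces are bounded and $K$ is compact, so $\sigma'$ is bounded below in this formula. Since $\lambda>0$ and $\E zz^\top$ is positive definite, $H(v)\succeq\kappa\,\Id$ on $K$ for some $\kappa>0$.

The supremum and the Lipschitz constant of $\xi_k$ on $K$ are at most $X_k=C(1+N[k,k+1))$, which is integrable. The ergodic theorem in continuous time shows that the averages of $X_k$, and of $\xi_k(v)$ for $v$ in a countable dense set, converge almost surely to their means. Theorem \ref{thm:learn} now follows from Lemma \ref{lem:avg} in the Supplementary Information, with $\alpha=0$. \qed

\medskip
We record one more consequence for later use. Take $a=0$ and $v=w=\bar w$. Since $\sigma'(u)=\sigma(u)\sigma(-u)$, the matrices $H(\bar w)$ and $\E[\lambda^\circ\psi_{\bar w}\psi_{\bar w}^\top]$ are $g_0\beta^2\E[e^b\chi_{\bar w}\sigma(\pm\beta\bar w^\top z)zz^\top]$, with the plus and the minus sign respectively. They are equal by symmetry, and their sum is $2I$. Thus
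\begin{equation}\label{eq:fisher}
H(\bar w)=\E[\lambda^\circ\psi_{\bar w}\psi_{\bar w}^\top]=I .
\end{equation}

\subsection{A lower bound for all learners: proof of Theorem \ref{thm:minimax}(a)}
We use a least favourable submodel in the sense of \citet{stein}, and then a Bayesian Cram\'er--Rao bound in the manner of \citet{bz}. Let $\mathcal G$ be the event that $|w_t-\bar w|<\tau^{-1/9}$ for all $t\le T$. The fluctuations of $w$ over this interval have size $\tau^{-1/8}$, and the Gaussian maximal inequality gives
\begin{equation}\label{eq:good}
\mathbb P(\mathcal G^c)\le C\exp(-c\tau^{1/36}).
\end{equation}
Consider the symmetric perturbation
\begin{equation}\label{eq:astar}
a(w,x,\tilde x)=\log\frac{e^{\beta\bar w^\top x}+e^{\beta\bar w^\top\tilde x}}{e^{\beta w^\top x}+e^{\beta w^\top\tilde x}},
\end{equation}
and let $a^\star$ be its truncation to $[-\delta,\delta]$. Since $|a|\le C|w-\bar w|$, the two produce the same spikes on $\mathcal G$ for large $\tau$. On $\mathcal G$, projecting an estimate onto the unit ball around $\bar w$ does not increase its error. By \eqref{eq:good}, the event $\mathcal G^c$ contributes $o(\eta)$ to the error of the projected estimate. It therefore suffices to prove the bound for \eqref{eq:astar}. Under this perturbation,
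\[
\lambda_t=g_0e^{b_t}\big(e^{\beta\bar w^\top x_t}+e^{\beta\bar w^\top\tilde x_t}\big)\sigma(\beta w_t^\top z_t),\qquad
\nabla_w\log\lambda_t=\psi_{w_t}(t).
\]
Both quantities are bounded.

Let $e$ be a unit eigenvector of $I$ with eigenvalue $\iota$. Define
\[
\gamma=\eta\sqrt\iota,\qquad \phi(t)=\frac{\sinh\gamma t}{\sinh\gamma T},\qquad u=\frac{\phi'+\phi/\tau}{\eta},\qquad J_0=\int_0^Tu^2\,\dd t .
\]
The variable $\theta=J_0^{-1}\int_0^Tu\,e^\top\dd B$ is centred Gaussian with variance $1/J_0$. It is independent of the process $B_t-\theta e\int_0^tu$. Solving the linear equation for $w$ gives $w_t=w_t^\perp+\theta\phi(t)e$, with $w^\perp$ independent of $\theta$.

Reveal $w^\perp$, $S$ and $b$ to the learner. Since $\phi(T)=1$, estimating $e^\top w_T$ amounts to estimating $\theta$ from a Poisson process with Fisher information
\[
J(\theta)=\int_0^T\phi(t)^2\,\lambda_t\,\big(e^\top\psi_{w_t}(t)\big)^2\dd t .
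\]
The van Trees inequality \citep{gill} states that, for a regular likelihood and this Gaussian prior, every estimator has mean square error at least $1/(J_0+\E J(\theta))$. Regularity holds because the rate is positive, bounded and smooth in $\theta$, with bounded logarithmic derivative. We apply the inequality conditionally and remove the conditioning by Jensen's inequality.

By \eqref{eq:fisher} and \eqref{eq:good}, $\E[\lambda_t(e^\top\psi_{w_t})^2]=\iota+o(1)$ uniformly in $t\le T$. Since $\gamma T\to\infty$, we have $\int\phi^2\sim1/(2\gamma)$ and $\int\phi'^2\sim\gamma/2$. Also $1/\tau=o(\gamma)$. Hence
\[
\E\big(e^\top(\hat\mu-w_T)\big)^2\ \ge\ (1-o(1))\Big(\frac{\gamma}{2\eta^2}+\frac{\iota}{2\gamma}\Big)^{-1}=(1-o(1))\frac{\eta}{\sqrt\iota}.
\]
Summing over an eigenbasis proves (a). \qed

\subsection{The error of the Mirror Rule: proof of Theorem \ref{thm:minimax}(b,c)}
The argument follows the classical linearisation of tracking algorithms \citep{bmp}, with estimates that are uniform in the perturbation. Let $G_k=\eta\Gamma$, where $\Gamma$ is positive definite and commutes with $I$. The estimate available at time $T$ is $\mu_n$ with $n=\lfloor T-D\rfloor$. We show that, uniformly in $a$ and $\mu_0$,
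\begin{equation}\label{eq:mse}
\E|\mu_n-w_T|^2=\frac\eta2\Big[\tr(\Gamma I^{-1}Q)+\tr(\Gamma I)^{-1}\Big]+o(\eta),
\end{equation}
where
\[
Q=I+\int_{-\ell}^{\ell}\E[y_0y_t^\top]\,\dd t,\qquad y_t=\big(\lambda^\circ_t-\hat ge^{\beta\bar w^\top x_t}\big)\psi_{\bar w}(t).
\]

\paragraph{Preparations.}
By \eqref{eq:good}, we may stop $w$ when its distance from $\bar w$ reaches $\tau^{-1/9}$. For large $\tau$, it then stays inside $K$ at a fixed distance from the boundary. Put $e_k=\mu_k-w_k$, $\Delta w_k=w_{k+1}-w_k$ and $k'=k-\lceil\ell\rceil$. We use three facts.

First, the rates are bounded, so the bounds $X_k$ on $\xi_k$ and on its Lipschitz constant have bounded moments of all orders. Consequently $\mu_k-\mu_{k'}$ and $e_k-e_{k'}$ are $O(\eta)$ in every $L^p$.

Secondly, given the path of $w$, the random function $\xi_k$ is independent of $(b_t,x_t,\tilde x_t)_{t\le k'}$ and of the Poisson noise up to time $k'$. These determine $\mu_{k'}$.

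Thirdly, applying \eqref{eq:drift} at each time gives
\begin{equation}\label{eq:bar}
\bar\xi_k(v):=\E[\xi_k(v)\mid w]=-\int_k^{k+1}H_t(v)(v-w_t)\,\dd t ,
\end{equation}
with $c\,\Id\preceq H_t(v)\preceq C\,\Id$. By \eqref{eq:fisher}, also $|H_t(v)-I|\le C(\delta+|v-\bar w|+|w_t-\bar w|)$.

\paragraph{Step 1: the error is of order $\sqrt\eta$.}
Let $\langle\cdot,\cdot\rangle_*$ and $|\cdot|_*$ be the inner product and norm defined by $\Gamma^{-1}$. Fix an even $p\ge2$, and put $m_k=\E|e_k|_*^p$ and $Y_k=\eta\Gamma\xi_k(\mu_k)-\Delta w_k$. The projection does not increase the distance to $w_{k+1}\in K$, so
\[
|e_{k+1}|_*^p\le|e_k|_*^p+p|e_k|_*^{p-2}\langle e_k,Y_k\rangle_*+C\big(|e_k|^{p-2}|Y_k|^2+|Y_k|^p\big).
\]
In the middle term, replace $e_k$ by $e_{k'}$ and $\xi_k(\mu_k)$ by $\xi_k(\mu_{k'})$. The errors $e_k$ are bounded. By the first fact and H\"older's inequality, the cost of this replacement and the last term both have expectation at most $C\eta^2(m_k^{1-2/p}+\eta^{p-2})$.

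In the expectation of the new middle term, the second fact lets us replace $\xi_k(\mu_{k'})$ by $\bar\xi_k(\mu_{k'})$. Equation \eqref{eq:bar} gives
\[
e_{k'}^\top\bar\xi_k(\mu_{k'})\le-c|e_{k'}|^2+C|e_{k'}|\sup_{k'\le t\le k+1}|w_t-w_{k'}| ,
\]
and the supremum is $O(\eta)$ in every $L^p$. The martingale part of $\Delta w_k$ contributes nothing, and its drift is $O(1/\tau)=O(\eta^2)$. Collecting terms and using Young's inequality, we find
\[
m_{k+1}\le(1-c\eta)m_k+C\eta^2\big(m_k^{1-2/p}+\eta^{p-2}\big)\le(1-c\eta/2)m_k+C\eta^{1+p/2}.
\]
Since $\eta T$ is of order $\tau^{1/4}$, it follows that $\|e_k\|_p=O(\sqrt\eta)$ for $T/3\le k\le n$.

\paragraph{Step 2: linearisation.}
Let $\xi_k^\circ$ be the value of $\xi_k(\bar w)$ for the output that the same Poisson noise produces at the rate $\lambda^\circ$. This sequence is stationary, centred, of finite dependence range and independent of $B$. Each term is a compensated Poisson integral plus $\int_k^{k+1}y_t\,\dd t$. The compensated integral is centred given the environment, and it has covariance $I$ by \eqref{eq:fisher}. Hence the autocovariances of $\xi^\circ$ sum to $Q$.

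Put $\zeta_k=\xi_k(\mu_{k'})-\bar\xi_k(\mu_{k'})-\xi_k^\circ$ and $\Delta B_k=B_{k+1}-B_k$. For $k\ge T/2$ we write
\begin{equation}\label{eq:lin}
e_{k+1}=(\Id-\eta\Gamma I)e_k+\eta(\Gamma\xi_k^\circ-\Delta B_k)+\eta\Gamma\zeta_k+r_k .
\end{equation}
The remainder $r_k$ is the sum of four terms.
\begin{itemize}
\item The correction made by $\Pi$ is at most $C\eta X_k$, and it vanishes unless $|e_k|+\eta X_k\ge c$. It is thus at most $C\eta X_k(|e_k|+\eta X_k)^2$, which is $O(\eta^2)$ in $L^2$.
\item The term $\eta\Gamma(\xi_k(\mu_k)-\xi_k(\mu_{k'}))$ is $O(\eta^2)$ in $L^2$.
\item The term $\eta\Gamma(\bar\xi_k(\mu_{k'})+Ie_k)$ is $o(\eta^{3/2})$ in $L^2$, by \eqref{eq:bar}, Step 1 and $\delta\to0$.
\item The term $\eta\Delta B_k-\Delta w_k$ is $O(\eta^2)$ in $L^2$, where \eqref{eq:good} controls the effect of stopping.
\end{itemize}
We also have $\|\zeta_k\|_2=o(1)$, because $\|\mu_{k'}-\bar w\|_4\to0$ and $\sup_t|\lambda_t-\lambda_t^\circ|\to0$. By the second fact, which applies to $\xi_k^\circ$ as well, $\zeta_k$ is uncorrelated with $\zeta_j$ for $j<k'$.

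The matrix $\Gamma I$ is symmetric and positive definite, so $|(\Id-\eta\Gamma I)^j|\le(1-c\eta)^j$. Iterate \eqref{eq:lin} from $k=\lceil T/2\rceil$. The initial error, the terms $\eta\Gamma\zeta_k$ and the remainders each contribute $o(\sqrt\eta)$ in $L^2$. The remaining terms form a linear filter of a stationary sequence with finite dependence range, and they give
\[
\E|e_n|^2=\eta^2\sum_{j\ge0}\tr\big[(\Id-\eta\Gamma I)^{2j}(\Gamma Q\Gamma+\Id)\big]+o(\eta)
=\frac\eta2\tr\big[(\Gamma I)^{-1}(\Gamma Q\Gamma+\Id)\big]+o(\eta).
\]
Since $\|w_T-w_n\|_2=O(\eta)$, this proves \eqref{eq:mse}.

\paragraph{Step 3: conclusion.}
Take $\Gamma=I^{-1/2}$. If $b=0$ and $\hat g=g_0$, then $y=0$ and $Q=I$, so \eqref{eq:mse} gives the error stated in (b). For any other learner $\hat\mu$,
\[
\tfrac14|\hat\mu-\mu_n|^2=\tfrac12|\hat\mu-w_T|^2+\tfrac12|\mu_n-w_T|^2-\big|\tfrac12(\hat\mu+\mu_n)-w_T\big|^2 .
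\]
Take expectations under $a^\star$ and apply (a) to the average of the two learners. If $\hat\mu$ attains the minimax error, the right-hand side has expectation $o(\eta)$.

If $\hat g=0$, then for every vector $v$ the Cauchy--Schwarz inequality and \eqref{eq:fisher} give
\[
\big|\E[(v^\top y_0)(v^\top y_t)]\big|\le\E(v^\top y_0)^2\le\lambda_{\max}\,v^\top Iv .
\]
Hence $Q\preceq(1+2\ell\lambda_{\max})I$, and \eqref{eq:mse} gives (c). \qed

\section{Supplementary Information}
This section contains the averaging lemma used for Theorems \ref{thm:learn} and \ref{thm:net}, followed by the proofs of Corollary \ref{cor:local} and Theorem \ref{thm:net}.

\subsection{Averaging along a single trajectory}
The following lemma is a version of the standard averaging argument in stochastic approximation.

\begin{lemma}\label{lem:avg}
Let $K$ be compact and convex, and let $w\in K$. Let $\xi_k$ be vector fields on $K$ whose supremum and Lipschitz constant are at most $X_k$. Suppose that $n^{-1}\sum_{k\le n}X_k$ has a finite limit, and that $n^{-1}\sum_{k\le n}\xi_k\to m$ on a dense subset of $K$. Suppose that $m$ is continuous and that, for some $\kappa>0$ and $\alpha\ge0$,
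\[
(v-w)^\top m(v)\le-\kappa|v-w|^2+\alpha|v-w|\qquad(v\in K).
\]
Then the iteration $\mu_{k+1}=\Pi(\mu_k+\xi_k(\mu_k)/k)$ satisfies $\limsup_k|\mu_k-w|\le\alpha/\kappa$.
\end{lemma}

\begin{proof}
The averaged fields are uniformly Lipschitz, so they converge uniformly on $K$. Also $X_k=o(k)$. Fix a small $\theta>0$ and consider a block $n\le k<n'=\lceil e^\theta n\rceil$. Summation by parts shows that, as $n\to\infty$, the sums over this block satisfy
\[
\sum\frac{\xi_k(v)}k=\theta m(v)+o(1)\ \text{ uniformly in }v,\qquad \sum\frac{X_k}k\le C\theta+o(1),\qquad\sum\frac{X_k^2}{k^2}=o(1).
\]
In particular, $|\mu_k-\mu_n|\le C\theta+o(1)$ within the block. With $e_k=\mu_k-w$, we have
\[
|e_{k+1}|^2\le|e_k|^2+2e_k^\top\xi_k(\mu_k)/k+X_k^2/k^2 .
\]
Summing over the block and replacing $\mu_k$ by $\mu_n$ gives
\[
|e_{n'}|^2\le|e_n|^2+2\theta e_n^\top m(\mu_n)+C\theta^2+o(1)\le(1-\kappa\theta)|e_n|^2+\theta\alpha^2/\kappa+C\theta^2+o(1).
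\]
Along the ends of consecutive blocks, $\limsup|e_n|^2\le\alpha^2/\kappa^2+C\theta$. The motion within a block is $O(\theta)$, and $\theta$ is arbitrary.
\end{proof}

\subsection{One learning rate suffices: proof of Corollary \ref{cor:local}}
Here $Q=I$. Optimising \eqref{eq:mse} over scalar $\Gamma$ gives the limit $(d^{-1}\tr I^{-1})^{1/2}$. We have to compare it with $d^{-1}\tr I^{-1/2}$, and the ratio does not change when $I$ is rescaled.

Put $u=\beta\bar w^\top(x-\E x)$, $\tilde u=\beta\bar w^\top(\tilde x-\E x)$ and $\chi=(e^{-u}+e^{-\tilde u})^{-1}$. Then $I$ is a multiple of $I'=\E[\chi zz^\top]$. Hoeffding's lemma and $\beta|\bar w|\le R$ give $\E\chi^2\le\E e^{2u}\le C$ and $\E\chi^{-1}\le C$.

The $z_i$ are independent, centred and bounded, with a common variance $s^2>0$. The functions $z_iz_j$ for $i<j$ and $z_i^2-s^2$ are orthogonal and have bounded norms. With $\iota_0=s^2\E\chi\in[c,C]$, Bessel's inequality bounds the squared Frobenius norm of $I'-\iota_0\Id$ by $C\,\E\chi^2\le C$. For a unit vector $v$, the Cauchy--Schwarz and H\"older inequalities give
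\[
v^\top I'v\ \ge\ \frac{(\E|v^\top z|)^2}{\E\chi^{-1}}\ \ge\ \frac{s^6}{\E(v^\top z)^4\ \E\chi^{-1}}\ \ge\ c .
\]
Thus the eigenvalues $\iota_j$ of $I'$ lie in $[c,C]$ and satisfy $\sum_j(\iota_j-\iota_0)^2\le C$. The numbers $\iota_j^{-1/2}$ therefore have empirical variance $O(1/d)$ and a mean that is bounded below. Their root mean square is at most $1+C/d$ times their mean. \qed

\subsection{Recurrent networks: proof of Theorem \ref{thm:net}}
The proof combines an exact cancellation at $v=w$ with an expansion at short lags. Short-lag pair statistics were used to identify synapses, in a different model, by \citet{desantis}.

All rates are bounded by a constant $\Lambda$. Call the points of the Poisson noises below height $\Lambda$ candidates. Arbitrarily far in the past there are intervals longer than $D$ without candidates, and at the end of such an interval all traces vanish. The network is therefore a shift-equivariant function of the hidden input and the noise, so it is stationary and ergodic. The supremum and Lipschitz constant of \eqref{eq:net} are bounded by a multiple of the number of candidate pairs involved. By the ergodic theorem, the averaging hypotheses of Lemma \ref{lem:avg} hold with $m(v)=\E\xi_0(v)$. It remains to estimate $m$.

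Put $U=\beta(w-v)$, and let $x^j$ denote the traces when a spike of neuron $j$ is inserted at time $0$. The Mecke formula \citep[Chapter 4]{last} expresses an expected sum over pairs of Poisson points as the integral of the expectation with these two points added. It gives
\[
m_{ij}(v)=\frac1\omega\int_0^\omega\big[\mathcal C_{ij}(\Delta)-\mathcal C_{ji}(\Delta)\big]\dd\Delta,\qquad
\mathcal C_{ij}(\Delta)=\E\Big[h_j(0)h_i(\Delta)\,e^{(Ux(0))_j+(Ux^j(\Delta))_i}\Big].
\]
At $v=w$ the network drops out of this expression, and $|m_{ij}(w)|\le\alpha(\omega)$.

With probability $1-O(\Delta)$ there is no candidate in $(0,\Delta]$. In that case $x^j(\Delta)$ is within $O(\Delta)$ of the vector $x(0)$ with its $j$th entry replaced by $1$. By stationarity and the continuity of translations in $L^1$,
\[
\E|h_i(\Delta)-h_i(0)|=\E\int_0^1|h_i(t+\Delta)-h_i(t)|\,\dd t\ \longrightarrow\ 0\qquad(\Delta\to0).
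\]
This also proves that $\alpha(\omega)\to0$.

As a function of the traces, the exponential in $\mathcal C_{ij}$ minus one has supremum and Lipschitz constant $O(|U|)$. Evaluate all variables at time $0$ and write $Y=(Ux)_i+(Ux)_j$. The preceding estimates give, uniformly in $v\in K$,
\[
\mathcal C_{ij}(\Delta)-\E h_j(0)h_i(\Delta)=\E\big[h_ih_j\big(e^{Y+U_{ij}(1-x_j)}-1\big)\big]+o(1)|U|\qquad(\Delta\to0).
\]
For a synapse $j\to i$ we have $U_{ji}=0$, because there are no reciprocal connections. Subtracting the same formula with $i$ and $j$ exchanged gives
\[
m_{ij}(v)=m_{ij}(w)+\E\big[h_ih_je^Y\big(e^{U_{ij}(1-x_j)}-1\big)\big]+o(1)|U|\qquad(\omega\to0).
\]
After multiplication by $U_{ij}$, the integrand of the expectation is non-negative. It is at least $cU_{ij}^2$ on the event $x_j=0$, which has probability at least $e^{-\Lambda D}$. Summing over synapses, we obtain for all sufficiently small $\omega$
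\[
\sum_{j\to i}(v_{ij}-w_{ij})\,m_{ij}(v)\le-\kappa|v-w|^2+n\,\alpha(\omega)\,|v-w| ,
\]
with $\kappa>0$ independent of $\omega$. Lemma \ref{lem:avg} gives the stated bound. For reversible hidden input, $\alpha(\omega)=0$. \qed

\end{document}
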